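# ℓ₂/ℓ₂ recovery of tree-sparse signals from O(K) measurements in time K^{1+γ} polylog N

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Compressed Sensing, a sparse-tree prior promises two savings: fewer measurements, and a search that visits only a small part of the tree. Known stable algorithms that use the optimal number $O(K)$ of non-adaptive measurements take time at least proportional to the signal length $N$. In this paper, both savings are obtained together. For every fixed $\gamma>0$, a random matrix with $O(K/\varepsilon)$ rows is constructed. From its noiseless measurements, any fixed signal $x$ is recovered, with probability at least $1-\varepsilon/K$, to within $1+\varepsilon$ times the $\ell_2$ error of its best $K$-node tree approximation, plus $\delta\|x\|_2$. The precision $\delta\ge 2^{-K/\varepsilon}$ does not affect the matrix. Given random access to the description of the matrix, the decoder takes time $K^{1+\gamma}\,\mathrm{poly}(\log N,1/\varepsilon,\log(1/\delta))$. The main tool is a code for node addresses that lets the decoder decide, after the measurements are taken, how the energy of a coefficient is shared among the edges above it.

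*Keywords:* Compressed Sensing; Sparse-tree prior; Sublinear-time algorithm; Instance optimality; Tree-based algorithm

## 1. Introduction

The significant coefficients of many signals lie on a rooted subtree of a known tree. This prior has been used in two ways. The Tree-based Orthogonal Matching Pursuit (TOMP) of Bui, La and Do [1] uses it to save computation, by examining only the nodes a few levels below those already selected. Model-based Compressed Sensing [2] uses it to save measurements, reducing their number from order $K\log(N/K)$ to order $K$.

Each approach gives up the advantage of the other. The recovery condition stated for TOMP is a coherence condition of the kind used for unstructured signals. The model-based algorithms process all $N$ coefficients. To our knowledge, no earlier non-adaptive method combines $O(K)$ measurements, an $\ell_2/\ell_2$ error guarantee, and a running time polynomial in $K$ and $\log N$.

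This paper gives such a method, called Anchored Tree Pursuit (ATP). Its contributions are:

1. a per-signal guarantee with approximation factor $1+\varepsilon$ and an additive precision term, from $O(K/\varepsilon)$ designed, noiseless measurements, in time $K^{1+\gamma}\operatorname{polylog}N$ for fixed accuracy and any fixed $\gamma>0$ (Theorem 6.9);
2. a code that serves paths of all long lengths with a single set of measurements (Lemmas 6.6 and 6.7);
3. the corresponding guarantees for unbalanced trees and for clustered images (Corollary 6.10).

The paper is organized as follows. Section 2 reviews the problem and earlier algorithms, and Section 3 describes the signal model. ATP is presented in Section 4 and its subroutines in Section 5. Section 6 contains the analysis. Limitations are discussed in Section 7, and Section 8 concludes.

## 2. Background

### 2.1. The recovery problem

An unknown $x\in\mathbb R^N$ is observed through $y=Ax$, where the $M\times N$ matrix $A$ is drawn independently of $x$. Norms are Euclidean unless indicated, and logarithms have base 2. Let $\sigma_K(x)$ be the distance from $x$ to the signal model. We seek an estimate with the *$\ell_2/\ell_2$ guarantee*

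$$\|x-\hat x\|\le(1+\varepsilon)\,\sigma_K(x)+\delta\|x\|. \tag{1}$$

Such a guarantee cannot in general hold for all $x$ simultaneously unless $M$ is of order $N$ [3]. It is therefore required for each fixed $x$, with high probability over $A$.

Running time counts real arithmetic operations and look-ups of the random values that define $A$. The time to generate and store $A$ is not counted.

### 2.2. Existing sublinear-time algorithms

For unstructured sparsity, Gilbert, Li, Porat and Strauss [4] obtained (1), with $\delta=0$, from $O(\varepsilon^{-1}K\log(N/K))$ measurements in time $\varepsilon^{-1}K\operatorname{polylog}N$. Nakos and Song [5] reduced the time to $O(\varepsilon^{-1}K\log^2(N/K))$. Without a further prior, this number of measurements is essentially optimal [6].

Three tools from this literature are used below: hashing with median estimates [7], searching for heavy items one prefix at a time [8,9], and short random names that link separately recovered pieces [9,10].

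### 2.3. Model-based algorithms

Baraniuk, Cevher, Duarte and Hegde [2] showed that $O(K)$ Gaussian measurements suffice for stable recovery of tree-sparse signals. Faster tree projections were developed in [11,12], but the resulting decoders still take time at least $N$. Price [13] obtained $O(K)$ measurements for block sparsity with long blocks, using random projections of the blocks. We use such projections as well.

Earlier fast model-based methods make other concessions. The scheme of Kyrillidis and Cevher [14] works with order $K\log(N/K)$ measurements. The tree procedure of Soni and Haupt [15] and the block-sparse Fourier transform of [16] choose their measurements adaptively.

## 3. The sparse-tree model of signals

### 3.1. The model

The coefficients are indexed by the binary strings $u$ of length $|u|\le L$, so $N=2^{L+1}-1$. The empty string is the root, and the ancestors of a node are its prefixes. We also call the string $u$ the *address* of the node.

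**Definition 3.1.** A *rooted subtree* is a set of nodes closed under taking prefixes. The *tree approximation error* of $x$ is

$$\sigma_K(x)=\min\{\|x-x_T\|:\ T\text{ is a rooted subtree},\ |T|\le K\}.$$

Unlike [1], we assume no decay across levels. In particular, $T$ may contain long paths of zero coefficients.

### 3.2. Examples

#### 3.2.1. Unbalanced trees

The disease-spreading example of [1] involves a tree that need not be balanced. Consider any rooted tree with $N$ nodes and at most two children per node. Split it into paths by always continuing to the child with the larger subtree [17]. The route from the root to a node meets at most $1+\log N$ of these paths.

Describe the node by its last position $i\ge1$ on each path met, writing each position in the Elias gamma code [18]. This code is prefix-free and uses $O(1+\log i)$ bits, and the codewords of $1,\dots,i$ have $O(i)$ prefixes in total. A rooted subtree meets each path in an initial segment. Hence the addresses have length $O(\log^2N)$, and every rooted subtree with $K$ nodes is mapped into one with $O(K)$ nodes.

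#### 3.2.2. Wavelets and clustered images

One-dimensional wavelet coefficients are indexed as in Section 3.1. For a square image with $N$ pixels and dyadic side length, address each pixel by interleaving the bits of its coordinates. A connected set of $s$ pixels is covered by a walk of at most $2s$ steps, so it meets $O(1+s/2^i)$ dyadic squares of side $2^i$. Therefore $g$ connected clusters with $s$ pixels in total lie in a rooted subtree with $O(s+g\log N)$ nodes.

### 3.3. Anchors

Fix an integer $d\ge1$ and put $\Delta_j=2^jd$. The *$j$-anchor* $a_j(u)$ of a node $u$ is its ancestor at depth

$$\Delta_j\max\{0,\lfloor |u|/\Delta_j\rfloor-1\}.$$

For $i\ge j$, the anchor $w=a_j(u)$ determines $a_i(u)$. When $w$ is regarded as a $j$-anchor, we denote this node by $a_i[w]$. Its depth is

$$|a_i[w]|=\Delta_i\max\{0,\lfloor(|w|+\Delta_j)/\Delta_i\rfloor-1\}. \tag{2}$$

An anchor is *proper* if it is not the root. The *predecessor* $w^-$ of a proper $j$-anchor is its ancestor $\Delta_j$ levels higher. The *energy* of a $j$-anchor is $E(w)=\sum_{a_j(u)=w}x_u^2$.

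**Lemma 3.2.** *Let $T$ be a rooted subtree with at most $K$ nodes. At most $K/\Delta_j$ nodes have both a depth divisible by $\Delta_j$ and a descendant in $T$ lying $\Delta_j$ levels lower. In particular, $a_j(T)$ contains at most $K/\Delta_j$ proper anchors.*

**Proof.** Each such node is followed by a path of $\Delta_j$ nodes of $T$, and these paths are disjoint. □

## 4. Anchored Tree Pursuit

ATP first finds the energetic anchors under short random names, together with the approximate shape of the tree joining them. It then decodes their addresses. Finally, as in TOMP, it searches a limited number of levels below the nodes found.

### 4.1. Parameters

Constants may depend on $\gamma\in(0,1]$ only. Let $Z$ be the larger of $\lceil K/\varepsilon\rceil$ and a sufficiently large integer constant.

Nodes of depth at least $K$ belong to no admissible subtree, so we ignore them and assume $L<K$. If then $N\le Z$, we measure every coefficient. We may thus assume $\log Z<L+1\le K$.

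Set $d=\lceil(\gamma/10)\log Z\rceil$. Let $n=2^{j_*}$ be the least power of two with $n\ge2\log L+3$. Let $J$ be the least integer with $J>j_*$ and $\Delta_J\ge2L$, so that every $J$-anchor is the root. Put

$$k_j=\lceil Z/(d\,2^{j/2})\rceil .$$

Every node $u$ receives an independent uniform *name* $\nu(u)\in\{1,\dots,Z^{28}\}$. The *tag* of a proper $j$-anchor $w$ is the $O(\log Z)$-bit string

$$\big(|w|,\ \nu(w),\ \nu(w^-),\ \nu(a_{j+1}[w])\big).$$

Addresses are decoded in two *layers*. The lower layer has $(j,j')=(0,j_*)$ and the upper layer has $(j,j')=(j_*,J)$. Within a layer we write $\Delta=\Delta_j$. The *route* of a proper $j$-anchor $w$ is the string leading from $a_{j'}[w]$ to $w$, cut into *blocks* of $\Delta$ bits. A lower route has fewer than $2n$ blocks. An upper block is further cut into $n$ *symbols* of $d$ bits.

### 4.2. Measurements

The rows of $A$ form five groups. All random choices are independent, and all hash functions are fully random.

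**(M1) Norm.** Take $O(\log Z)$ Gaussian measurements of $x$.

**(M2) Tags.** For each $j<J$, a coordinate $u$ inherits the tag of $a_j(u)$ if that anchor is proper. Other coordinates are omitted. Cut the tags into $O(1)$ pieces of $d$ bits. For each number of initial pieces, repeat the following $O(\log Z)$ times. Hash the tag prefixes into $20k_j$ cells, and record in each cell the sum of its coordinates, weighted by fresh standard Gaussians.

**(M3) Amplitudes.** In each layer, draw $g_u\sim\mathcal N(0,I_m/m)$, where $m$ is a large multiple of $\log Z$. For proper $j$-anchors $w$ and names $\nu$, put

$$z_w=\sum_{a_j(u)=w}x_ug_u,\qquad z_{[\nu]}=\sum_{\nu(w)=\nu}z_w .$$

Let $V$ be a standard Gaussian matrix with rows $v_1,\dots,v_{m'}\in\mathbb R^m$, where $m'$ is a large multiple of $m$. For each $i$, hash the names into $O(k_0)$ cells. Record in each cell the sum of its numbers $\langle v_i,z_{[\nu]}\rangle$, with random signs.

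**(M4) Routes.** A *channel* is specified by a row budget $R$ and by unit vectors $c(w)$ that depend only on the route of $w$. Form the vector $X=(X_\nu)_\nu$, where

$$X_\nu=\sum_{\nu(w)=\nu}z_w\otimes c(w).$$

Hash the names into $B=\lceil Z/(\Delta_J\log Z)\rceil$ buckets. Multiply the part of $X$ in each bucket by its own Gaussian matrix, with $s=\lceil R/B\rceil$ rows and entries of variance $1/s$. The result is denoted by $HX$, and it is linear in $x$.

The following channels are used, with a large constant $C_0$.

- *Lower layer.* Fix a binary code with $d$ message bits, length $8d$ and distance at least $2d$. It exists by the Gilbert–Varshamov bound. Encode each block of the route with it. There are $8d$ channels, each with $R=\lceil C_0Z/d\rceil$. In channel $i$, the vector $c(w)$ is the standard basis vector indexed by the sequence of $i$th bits of the encoded blocks.

- *Upper layer.* There is one channel, with $R=\lceil C_0Z\rceil$ and $Q=O(nL^2\log Z)$ *slots*. For slot $i$, draw $t_i$ uniformly from $\{1-n,\dots,n\}$. Also draw $\Gamma_{i,1},\dots,\Gamma_{i,L}$ with $\Pr(\Gamma_{i,p}=q)=2^{-q-1}$ for $q\ge0$. From the $p$th block of a route, the slot *reads* symbol number $t_i+\Gamma_{i,p}$, or a blank if this number is outside $\{1,\dots,n\}$. With $\mathbf e$ denoting standard basis vectors, put

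$$c(w)=Q^{-1/2}\sum_{i=1}^Q\mathbf e_{(i,\ \text{the sequence read by slot }i\text{ from the route of }w)}. \tag{3}$$

**(M5) Values.** Hash the $0$-anchors, including the root, into $B'=\lceil K/(4^d\log Z)\rceil$ buckets. Each coordinate follows its $0$-anchor. Let $k$ be a large multiple of $K/B'+\log Z$. Measure the coordinates in each bucket with two normalized Gaussian matrices $G_1,G_2$, each having $O(k/\varepsilon)$ rows.

### 4.3. Reconstruction

**Algorithm 4.1** (*ATP*).

INPUT

- The measurements (M1)–(M5) and the random values defining them.
- The precision $\delta$.

OUTPUT

- The non-zero entries of an estimate $\hat x$.

PROCEDURE

1. Estimate $\|x\|^2$ by a number $\rho$, using (M1). Initialize the list $\mathcal L$ with the root.
2. For each power of two $\tau\in[\delta^2\rho/2,\,8\rho]$, put $\mu=\tau/Z$ and do the following.
   - (a) List the energetic tags (Section 5.1).
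   - (b) In each layer, form the *items* $w$, their amplitude estimates $\hat z_w$, their energies $\hat E_w$, and the *skeleton* forest (Section 5.2).
   - (c) In each layer, start with the empty edge set $S$. Let $\lambda$ decrease through the values $2^i\mu\Delta$, $i\ge0$, starting from the least one that is at least $\sum_w\hat E_w$. In each such *round*:
     - Enlarge $S$ to maximize $\hat E(S)-\lambda|S|$ among the rooted subforests containing it.
     - Decode the blocks on the new edges (Sections 5.3 and 5.4).
     - For every new item $w$, subtract the contribution of $\hat z_w\otimes c(w)$ from each channel.
   - (d) Join the decoded lower and upper routes by name, and add the resulting addresses of $0$-anchors to $\mathcal L$. No upper route is needed when the $j_*$-anchor is the root.
3. Estimate the coefficients whose $0$-anchors lie in $\mathcal L$ (Section 5.5).

A pass of Step 2 is abandoned if it meets inconsistent data. Only one value of $\tau$ has to succeed.

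## 5. Implementation details

### 5.1. Listing the tags

The estimate for a tag prefix is the median, over the repetitions, of the squared value of its cell. Starting from the empty prefix, extend every kept prefix in all $2^d$ ways. Keep an extension if its estimate is at least $8\tau/k_j$. Abandon the pass if more than $2k_j$ prefixes of one length are kept.

### 5.2. Items and the skeleton

In a layer, a proper $j$-anchor $w$ is *linked* if the tags of all proper anchors $a_i[w]$, $i\ge j$, are listed. This is checked by following names from tag to tag.

For a linked anchor, collect from (M3) the $m'$ cell values of its name and undo its signs. Call the resulting vector $y_w$. Let $\hat z_w$ minimize $\|Vz-y_w\|_1$ over $z$, to additive accuracy $\sqrt\mu$, and put $\hat E_w=\|\hat z_w\|^2$. The anchor is an *item* if $\hat E_w\ge100C_1\mu d$, where $C_1\ge1$ is the constant of Lemma 6.2.

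The *landmarks* of an item $w$ are the anchors $a_i[w]$, $i\ge j$, and the predecessors of the proper ones. Their depths and names are known from the tags.

Give each item a path with one edge per block of its route. Paths with the same anchor $a_{j'}[w]$ share their top vertex. Whenever two such paths contain a common landmark of their items, identify them from the top down to that landmark. The resulting forest is the *skeleton*.

Each item is attached to the last edge of its path. For an edge set $S$, let $\hat E(S)$ be the sum of $\hat E_w$ over the attached items, and let $S_e$ be the set of edges of $S$ at or below $e$. The maximization in Step 2(c) is the usual bottom-up pruning of a tree.

### 5.3. Decoding the lower layer

For a test vector $\psi$, its *score* in a channel is the inner product of $H\psi$ with the current residual measurements.

In channel $i$, an assignment of one bit to every new edge determines a candidate codeword $c'(w)$ for every new item. Choose the assignment that maximizes the total score of the vectors $\hat z_w\otimes c'(w)$, each placed at the name $\nu(w)$. This is done by dynamic programming, with the fewer than $2n$ bits above an edge as the state.

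Each new edge thereby receives $8d$ bits, which are decoded to the nearest codeword. This is a form of code concatenation [19].

### 5.4. Decoding the upper layer

On the forest of new edges, compute from the leaves upward

$$F_e=\frac2\lambda\hat E(\{e\})+\sum_{e'\text{ child of }e}(1-\theta_{e'})F_{e'},\qquad \theta_e=\frac1{\min\{F_e,2L\}}. \tag{4}$$

Then put

$$P_e=\prod_{e'\text{ new, at or above }e}(1-\theta_{e'})^{-1},\qquad p_e=\theta_eP_e. \tag{5}$$

Symbol $r$ of edge $e$ is given the *time* $r+\log p_e$. The symbols are decoded in order of increasing time.

Let $w$ be an item attached to $S_e$. A slot is *useful* for $(w,e,r)$ if two conditions hold:

- it reads symbol $r$ from $e$;
- on every other new edge $e'$ of the path of $w$, its symbol number $r'$ satisfies $r'+\log p_{e'}<r+\log p_e$.

When $(e,r)$ is reached, everything else read by such a slot is known or blank. Thus each of the $2^d$ possible values of the symbol determines the terms of (3) in the useful slots. Call their sum $c'(w)$. Choose the value that maximizes the total score of the vectors $\hat z_w\otimes c'(w)$ over the items attached to $S_e$.

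### 5.5. Estimating the values

In each bucket of (M5), make the anchors from $\mathcal L$ the leaves of a balanced binary tree. Below each anchor $w$, attach its descendants at distance less than $2d$. Those with $0$-anchor $w$ carry their coefficients. All other nodes of this *auxiliary tree* are dummies, with coefficient zero and fresh Gaussian columns.

Let $\Pi$ be the best approximation by a vector supported on a rooted subtree with at most $k$ nodes. In this subsection $x$ denotes the part of the signal in the bucket. Starting from zero, perform $O(\log(1/\delta))$ steps of model-based hard thresholding [2]:

$$\tilde x\leftarrow\Pi\big(\tilde x+G_1^{\mathsf T}(G_1x-G_1\tilde x)\big).$$

Put $h=x-\tilde x$, and compute $v=G_2^{\mathsf T}G_2h$. Set $\lambda'=C_2\|G_2h\|^2/s'$, where $s'$ is the number of rows of $G_2$ and $C_2$ is a large constant. Choose a rooted subtree $U$ maximizing $\|v_U\|^2-\lambda'|U|$, and output $\tilde x+v_U$ without its dummy entries.

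## 6. Analysis of ATP

Section 6.1 proves the reconstruction guarantee. Section 6.2 counts the measurements and the operations.

### 6.1. Reconstruction guarantee

Fix $x\ne0$ and a rooted subtree $T$ attaining $\sigma_K(x)$. Assume that $\log(1/\delta)=O(Z)$. The abbreviation *w.h.p.* means with probability at least $1-Z^{-200}$. Fewer than $Z^{100}$ such events are used, so we may intersect them all.

W.h.p. $\rho$ is within a factor 2 of $\|x\|^2$. Step 2 then tries the power of two satisfying

$$\sigma_K(x)^2+\delta^2\|x\|^2\le\tau<2\big(\sigma_K(x)^2+\delta^2\|x\|^2\big), \tag{6}$$

and we analyze this pass. At every scale, the anchors outside $a_j(T)$ have total energy at most $\tau$.

A proper $j$-anchor is *notable* if it lies in $a_j(T)$ or has energy at least $\tau Z^{-12}$. If $w$ is notable, so is every proper anchor $a_i[w]$. The *stray energy* of a name, at a given scale, is the total energy of the non-notable proper anchors bearing it.

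**Lemma 6.1.** *With probability at least $1-1/(2Z)$, the following statements hold.*

1. *Distinct nodes among the notable anchors, their predecessors and the root have distinct names. Every stray energy is at most $\mu Z^{-4}$.*
2. *The listing is not abandoned, and every listed tag belongs to a notable anchor.*
3. *In each layer, every unlinked proper anchor has energy $O(\mu\Delta_J)$. Those in $a_j(T)$ have total energy $O(\mu K)$.*

**Proof.** There are at most $Z^{13}$ nodes in the first statement, so two of them share a name with probability at most $Z^{-2}$. At one scale, the expected sum of the squared stray energies is at most $\tau^2Z^{-12}+\tau^2Z^{-28}$. By Markov's inequality, some stray energy exceeds $\tau Z^{-5}=\mu Z^{-4}$ with probability at most $2Z^{-2}$. There are $O(\log Z)$ scales.

Consider a tag prefix whose coordinates have energy $E$. Given the hash function, its cell is a centered Gaussian of variance at least $E$. By Lemma 3.2, at most $k_j$ prefixes come from $a_j(T)$. With probability at least $0.9$, no other one of them enters the cell and the remaining prefixes add variance at most $\tau/k_j$.

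A squared standard Gaussian lies in $[0.01,4]$ with probability greater than $0.85$. By Chernoff's bound, w.h.p. the median estimate therefore lies in

$$[\,0.01E,\ 4(E+\tau/k_j)\,].$$

So every kept prefix has energy at least $\tau/k_j$, and at most $2k_j$ prefixes of each length are kept. Since $\tau/k_j\ge\mu$ exceeds every stray energy, the second statement follows.

Every tag of energy at least $800\tau/k_j$ is listed. Hence an unlinked anchor $w$ has a proper anchor $a_i[w]$ of energy below $800\mu d\,2^{i/2}=O(\mu\Delta_J)$. This also bounds $E(w)$. By Lemma 3.2, the total over $a_j(T)$ is at most

$$\sum_i\frac K{2^id}\,800\mu d\,2^{i/2}=O(\mu K).\qquad\square$$

From now on we condition on these events. In particular, the skeleton identifies only vertices that are the same node of the tree, so each of its edges has a well-defined true block.

By Gaussian concentration, w.h.p. every notable anchor satisfies

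$$E(w)/2\le\|z_w\|^2\le2E(w). \tag{7}$$

The *stray part* of $z_{[\nu]}$ or $X_\nu$ is the contribution of the non-notable anchors. It consists of $m$ independent, identically distributed centered Gaussian vectors, and its expected squared norm is the stray energy. Every non-zero centered Gaussian vector $Y$ satisfies $\mathbb E\exp\big(\|Y\|^2/(4\,\mathbb E\|Y\|^2)\big)\le\sqrt2$. Hence, w.h.p.,

$$\|\text{stray part}\|^2\le8\times\text{stray energy}. \tag{8}$$

The next lemma uses the error-correcting property of $\ell_1$ regression [20].

**Lemma 6.2.** *W.h.p. every linked anchor satisfies $\|\hat z_w-z_w\|^2\le C_1\mu d$.*

**Proof.** A standard net argument shows that, w.h.p., $\|Vh\|_1\ge m'\|h\|/2$ and $\|Vh\|\le2\sqrt{m'}\|h\|$ for all $h$. By the Cauchy–Schwarz inequality, every set $I$ of at most $m'/256$ rows then satisfies

$$\|(Vh)_{I^c}\|_1-\|(Vh)_I\|_1\ge m'\|h\|/4. \tag{9}$$

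Write $y_w=Vz_{[\nu(w)]}+\eta$. At most $k_0$ names belong to proper anchors of $a_j(T)$. Over the other names, $\sum\|z_{[\nu]}\|^2=O(\tau)$ by (7) and (8). So for all but $m'/1024$ rows $i$, the sum of $\langle v_i,z_{[\nu]}\rangle^2$ over those names is $O(\tau)$.

For each such row, a collision bound and Markov's inequality give $\eta_i^2=O(\tau/k_0)=O(\mu d)$, except with probability $1/1024$. These events are independent given $V$ and the amplitudes. Thus, w.h.p., $|\eta_i|=O(\sqrt{\mu d})$ outside a set $I$ of at most $m'/256$ rows.

For $h=\hat z_w-z_{[\nu(w)]}$ we have $\|Vh-\eta\|_1\le\|\eta\|_1+\sqrt\mu$. The left side of (9) is therefore at most $2\|\eta_{I^c}\|_1+\sqrt\mu$, which gives $\|h\|^2=O(\mu d)$. Finally, $z_{[\nu(w)]}-z_w$ is bounded by (8). □

Two consequences will be used. First, every item satisfies

$$\|\hat z_w-z_w\|\le\|\hat z_w\|/10. \tag{10}$$

Second, a linked anchor that is not an item has energy $O(\mu d)$. Together with Lemmas 3.2 and 6.1, this shows that every notable non-item has energy $O(\mu\Delta_J)$, and that

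$$\sum_{w\in a_j(T)\text{ proper, not an item}}E(w)=O(\mu K). \tag{11}$$

The skeleton may contain several copies of one edge of the true tree. The next lemma shows that this costs only a constant factor.

**Lemma 6.3.** *The paths of the items in $a_j(T)$ cover at most $24K/\Delta$ edges of the skeleton.*

**Proof.** Group these items by $a_{j'}[w]$, and insert the members of each group in order of non-decreasing depth. Let $\ell(w)\ge1$ be the number of blocks that $w$ adds to the union of the true routes of its group.

The lower endpoint of each such block is a node counted in Lemma 3.2. It occurs in at most two groups, since the top of its group is an ancestor at a depth divisible by $\Delta_{j'}$ and less than $2\Delta_{j'}$ levels higher. Hence $\sum_w\ell(w)\le2K/\Delta$.

It remains to show that $w$ adds at most $12\ell$ skeleton edges, where $\ell=\ell(w)$. This is clear for the first member of a group. Otherwise, the ancestor $v$ of $w$ at distance $\ell\Delta$ is also an ancestor of an earlier item $w'$, and $|v|\le|w'|\le|w|$.

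Take the least $i$ with $\Delta_i\ge(\ell+1)\Delta$. Then $i\le J$ and $\Delta_i\le4\ell\Delta$. By (2), both $a_i[w]$ and $a_i[w']$ are ancestors of $v$, and their depths differ by $0$ or $\Delta_i$. So $a_i[w']$ is either $a_i[w]$ or its predecessor. It is therefore a common landmark, and it lies less than $3\Delta_i\le12\ell\Delta$ levels above $w$. Only edges below this landmark can be new. □

The choice of $S$ in round $\lambda$ gives

$$\hat E(S_e)\ge\lambda|S_e|\quad\text{for every new edge }e, \tag{12}$$

$$\hat E(S'\setminus S)\le\lambda|S'\setminus S|\quad\text{for every rooted subforest }S'. \tag{13}$$

Indeed, neither removing $S_e$ nor adding $S'$ can increase the objective. At the start of a round, (13) holds with $2\lambda$ in place of $\lambda$.

The sets $S$ depend only on the names, (M2) and (M3). We may therefore analyze each decoding step with all earlier decisions replaced by the correct ones. If none of these steps fails, induction shows that the actual run is correct. The residual measurements in a round are then $H\xi$, where $\xi$ is $X$ minus the terms $\hat z_w\otimes c(w)$ of the earlier items. The vector $\xi$ is independent of $H$.

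Consider test vectors $\psi$ with components $\psi_{\nu(w)}=\hat z_w\otimes c'(w)$, where $w$ ranges over some new items and $Z^{-3}\le\|c'(w)\|^2\le1$. Call $\psi$ *true* if each $c'(w)$ is a restriction of $c(w)$ to some of its coordinates. Call it *false* if each $c'(w)$ is orthogonal to $c(w)$. We say that $\psi$ *misleads* if it is true with score at most $\|\psi\|^2/2$, or false with score at least $\|\psi\|^2/2$.

**Lemma 6.4.** *Fix a round and a channel. W.h.p. the bucket assignment is such that every true or false $\psi$, chosen independently of the Gaussian entries of $H$, misleads with probability at most*

$$2\exp\Big(-c\,\frac{R\Delta}{Z}\,\frac{\|\psi\|^2}{\lambda}\Big).$$

*The constant $c>0$ does not depend on $C_0$.*

**Proof.** We first show that

$$\|\xi\|^2=O(\lambda Z/\Delta),\qquad \max_\nu\|\xi_\nu\|^2=O(\lambda\Delta_J/\Delta). \tag{14}$$

Recall that $\mu\le\lambda/\Delta$. The contributions to the squared norms are as follows.

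- Stray parts contribute $O(\tau)$ in total and $O(\mu)$ per name.
- The at most $2k_0$ earlier items contribute $O(\mu d)$ each, hence $O(\tau)$ in total.
- Notable non-items contribute $O(\mu\Delta_J)$ each. By (7) and (11), their total is $O(\tau)$.
- A remaining item contributes $O(\lambda L/\Delta)$, by (10) and by (13) applied to its path. Those in $a_j(T)$ contribute $O(\lambda K/\Delta)$ in total, by Lemma 6.3 and (13). The others contribute $O(\tau)$.

This proves (14). By Chernoff's bound and the choice of $B$, w.h.p. every bucket $\beta$ satisfies

$$\|\xi_\beta\|^2\le s\omega,\qquad\text{where }\ \omega=O\big(\lambda Z/(R\Delta)\big).$$

For $B=1$ this follows directly from (14).

Each non-zero component of $\psi$ has squared norm at least $\mu Z^{-3}$, while a stray part has squared norm at most $8\mu Z^{-4}$. With (10), this gives $\langle\psi,\xi\rangle\ge0.8\|\psi\|^2$ for true $\psi$, and $\langle\psi,\xi\rangle\le0.1\|\psi\|^2$ for false $\psi$. It also gives $\|\psi_\beta\|\le2\|\xi_\beta\|$.

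The difference $\langle H\psi,H\xi\rangle-\langle\psi,\xi\rangle$ is a sum of independent centered products of Gaussians. Bucket $\beta$ supplies $s$ terms of subexponential norm $O(\|\psi_\beta\|\|\xi_\beta\|/s)$. These norms are $O(\omega)$, and their squares sum to $O(\omega\|\psi\|^2)$. By Bernstein's inequality [21], the difference exceeds $\|\psi\|^2/4$ in absolute value with probability at most $2\exp(-c'\|\psi\|^2/\omega)$. □

**Lemma 6.5.** *If $C_0$ is large enough, each block of the lower layer is decoded correctly w.h.p.*

**Proof.** Fix a channel and a new edge $e_0$. If $e_0$ receives a wrong bit, let $e$ be the highest edge at or above it with a wrong bit. Correcting all bits on $S_e$ changes only the scores of the items attached to $S_e$. So some assignment on $S_e$ that is wrong at $e$ scores at least as much as the true one, with all bits above $e$ correct.

The corresponding test vectors are false and true, respectively. Both have squared norm $\hat E(S_e)\ge\lambda|S_e|$, so one of them misleads. Here $R\Delta/Z\ge C_0$. The sizes $|S_e|$ are distinct along a path, so Lemma 6.4 bounds the error probability at $e_0$ by

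$$q=\sum_{t\ge1}2^{t+1}\exp(-cC_0t).$$

Given the bucket assignments, the $8d$ channels err independently. The block is decoded correctly unless at least $d$ of them err at $e_0$. This has probability at most $(2^8q)^d$, which is at most $Z^{-200}$ for large $C_0$. □

In the upper layer the routes are too long for exhaustive dynamic programming. The next two lemmas replace it. For a new item $w$ attached to the edge $f$, and a new edge $e$ at or above $f$, define the *share*

$$\pi(w,e)=p_e/P_f .$$

**Lemma 6.6.** *The quantities in (4) and (5) are well defined and positive. Moreover,*

$$\sum_e\pi(w,e)\le1,\qquad \pi(w,e)\ge\frac1{2L^2},\qquad \sum_w\hat E_w\,\pi(w,e)\ge\frac\lambda2 .$$

**Proof.** Regard $F_e$ as a flow that arrives at $e$ from below. The edge absorbs $\theta_eF_e\ge1$ and passes the rest upward. Let $h_e\le L$ be the number of edges in the longest downward path of $S$ starting with $e$. We show by induction from the leaves that $F_e\ge h_e+1$.

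If no edge strictly below $e$ receives more than $2L$, each of them absorbs exactly 1. Then (12) gives $F_e\ge2|S_e|-(|S_e|-1)\ge h_e+1$. Otherwise some lower edge receives more than $2L$. An edge receiving $F$ passes on at least $\min\{F,2L\}-1$, so $F_e\ge2L-h_e+1\ge h_e+1$. Consequently

$$\frac1{2L}\le\theta_e\le\frac1{h_e+1}.$$

By (5), $p_e$ is $P_e$ minus the value of $P$ at the parent edge, taken to be 1 when there is no new parent edge. The numbers $p_e$ along the path of $w$ therefore sum to $P_f-1$. This is the first inequality.

Also $\pi(w,e)=\theta_e\prod(1-\theta_{e'})$, where the product runs over the edges of the path of $w$ strictly below $e$. Their heights are distinct and less than $L$. So the product is at least $\prod_{h=1}^{L-1}h/(h+1)=1/L$, which gives the second inequality.

Finally, expanding (4) gives $(2/\lambda)\sum_w\hat E_w\pi(w,e)=\theta_eF_e\ge1$. □

The slots were drawn without knowledge of these shares. Nevertheless, the decoding order of Section 5.4 realizes all of them up to a constant factor.

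**Lemma 6.7.** *For each $(w,e,r)$, w.h.p. at least a fraction $\pi(w,e)/(64n)$ of the slots is useful. If $C_0$ is large enough, each symbol of the upper layer is decoded correctly w.h.p.*

**Proof.** Put $\pi=\pi(w,e)$ and $q=\lceil\log(1/\pi)\rceil+1$. By Lemma 6.6, $q\le n$. Fix a slot, and index its geometric variables by the edges of the path of $w$. The slot is useful if

$$t_i=r-q,\qquad\Gamma_e=q,\qquad \Gamma_{e'}<q+\log(p_e/p_{e'})\ \text{ for every other new edge }e'\text{ of the path}.$$

The first event has probability $1/(2n)$, and the second has probability $2^{-q-1}\ge\pi/8$. Since $\Pr(\Gamma_{e'}\ge a)\le2^{-a}$ for every real $a$, the third fails with probability at most

$$2^{-q}\sum_{e'}p_{e'}/p_e\le2^{-q}/\pi\le1/2 .$$

The three events are independent, so the slot is useful with probability at least $\pi/(32n)$. The slots are independent of one another and of the shares, and $\pi\ge1/(2L^2)$. Chernoff's bound and the choice of $Q$ prove the first statement.

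The fraction obtained exceeds $Z^{-3}$. Hence the correct symbol value gives a true test vector, and every other value gives a false one. All these vectors have the same squared norm, which is at least

$$\sum_w\hat E_w\frac{\pi(w,e)}{64n}\ge\frac\lambda{128n}.$$

Here $R\Delta/Z\ge C_0nd$. By Lemma 6.4, the probability that any of them misleads is at most $2^{d+1}\exp(-cC_0d/128)$. This is at most $Z^{-200}$ for large $C_0$. □

The last lemma is a standard kind of estimate for dense Gaussian matrices. We include its proof to obtain the dependence on $\varepsilon$.

**Lemma 6.8.** *Let some of the coordinates of a fixed vector $x$ be arranged in a binary tree, and let $T_0$ be a rooted subtree with at most $k$ nodes. With probability $1-O(e^{-k})$, the procedure of Section 5.5 gives*

$$\|x-\tilde x-v_U\|^2\le(1+\varepsilon)\|x-x_{T_0}\|^2+\delta^2\|x\|^2 .$$

**Proof.** There are at most $4^t$ rooted subtrees with $t$ nodes. So, with the stated probability, $G_1$ has restricted isometry constant at most $1/4$ on rooted subtrees with at most $3k$ nodes [2], and $\|G_1(x-x_{T_0})\|\le2\|x-x_{T_0}\|$. Apply the isometry on the union of $T_0$ and the subtrees of two successive iterates. This gives

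$$\|\tilde x_{\rm new}-x_{T_0}\|\le\tfrac12\|\tilde x_{\rm old}-x_{T_0}\|+6\|x-x_{T_0}\| .$$

Hence $h=x-\tilde x$ satisfies $\|h\|^2=O(\|x-x_{T_0}\|^2+\delta^2\|x\|^2)$.

Put $\eta=v-h$. By rotation invariance, $\eta=ah+\|G_2h\|\,g/\sqrt{s'}$, where $g$ is a standard Gaussian vector and $a$ is a scalar. With the stated probability, the following also hold: $a^2=O(k/s')$; $\|G_2h\|$ is within a factor 2 of $\|h\|$; and $\|g_{U'}\|^2=O(|U'|+k)$ for every rooted subtree $U'$. For large $C_2$, every such subtree then satisfies

$$\|\eta_{U'}\|^2\le\lambda'(|U'|+k)/8. \tag{15}$$

Let $T_1$ be a rooted subtree with at most $2k$ nodes that contains $T_0$ and the support of $\tilde x$. Comparing $U$ with $U\cup T_1$ and $U\cap T_1$ gives

$$\|v_{T_1\setminus U}\|^2\le2\lambda'k,\qquad\|v_{U\setminus T_1}\|^2\ge\lambda'(|U|-2k).$$

By (15), it follows that $\|h_{T_1\setminus U}\|^2\le5\lambda'k$ and

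$$\|\eta_U\|^2-\|h_{U\setminus T_1}\|^2\le2\|\eta_U\|^2-\tfrac12\|v_{U\setminus T_1}\|^2\le2\lambda'k .$$

Therefore

$$\|h-v_U\|^2=\|h_{T_1^c}\|^2+\|h_{T_1\setminus U}\|^2-\|h_{U\setminus T_1}\|^2+\|\eta_U\|^2\le\|x-x_{T_0}\|^2+7\lambda'k .$$

Since $\lambda'k=O(\|h\|^2k/s')$, the claim follows when $s'$ is a large multiple of $k/\varepsilon$. □

**Theorem 6.9.** *Fix $\gamma\in(0,1]$. For every complete binary tree with $N$ nodes, every $K\ge1$ and every $\varepsilon\in(0,1/2]$, there is a random matrix $A$ with at most $C_\gamma K/\varepsilon$ rows that has the following property. For each fixed $x\in\mathbb R^N$ and each $\delta\in[2^{-K/\varepsilon},1/2]$, with probability at least $1-\varepsilon/K$, ATP computes from $Ax$ an estimate satisfying*

$$\|x-\hat x\|\le(1+\varepsilon)\,\sigma_K(x)+\delta\|x\|.$$

*In the model of Section 2.1, it takes time*

$$K^{1+\gamma}\,\mathrm{poly}\big(\log N,\ 1/\varepsilon,\ \log(1/\delta)\big).$$

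**Proof.** By Lemmas 6.5 and 6.7, all routes decoded in the pass (6) are correct.

In the last round of either layer, $\lambda=\mu\Delta$. By (13) and Lemma 6.3, the undecoded items in $a_j(T)$ have total estimated energy at most $24\mu K$. By (7), (10) and (11), all undecoded proper anchors in $a_j(T)$ therefore have total energy $O(\mu K)$. Adding the two layers gives

$$\sum_{u\in T:\ a_0(u)\notin\mathcal L}x_u^2=O(\mu K)=O(\varepsilon\tau). \tag{16}$$

The other passes only enlarge $\mathcal L$. Each adds at most $2k_0$ addresses, so $|\mathcal L|=O(Z^2)$. The balanced trees of Section 5.5 thus have depth $O(d)$.

For $w\in a_0(T)$, let $T_w$ consist of the nodes of $T$ at or below $w$ at distance less than $2d$. Then $|T_w|\le4^d$ and $\sum_w|T_w|\le2K$. By Chernoff's bound, w.h.p. these sizes sum to $O(K/B')$ in each bucket of (M5).

A proper anchor in $a_0(T)$ has $|T_w|\ge d$, which pays for its path in the balanced tree. Hence, in each bucket, the sets $T_w$ with $w\in\mathcal L\cap a_0(T)$ lie in a rooted subtree of the auxiliary tree with at most $k$ nodes.

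The auxiliary trees are independent of the Gaussian matrices in (M5). Summing Lemma 6.8 over the buckets and using (6) and (16), we obtain

$$\|x-\hat x\|^2\le(1+\varepsilon)\big(\sigma_K(x)^2+O(\varepsilon\tau)\big)+\delta^2\|x\|^2\le(1+O(\varepsilon))\,\sigma_K(x)^2+O(\delta^2)\|x\|^2 .$$

The total failure probability is at most $1/Z$. Running the scheme with $\varepsilon$ and $\delta$ divided by a constant gives the stated error bound. The rows and operations are counted in Section 6.2. □

For $K\le N$ the model contains a $K$-dimensional subspace. The number of measurements is therefore optimal up to a constant factor, for fixed $\varepsilon$ and small $\delta$.

**Corollary 6.10.** *The guarantee and running time of Theorem 6.9 also hold in the following cases.*

1. *The signal lives on any known rooted tree with at most two children per node, and is compared with its best approximation on a rooted subtree with $K$ nodes. Here $O(K/\varepsilon)$ measurements suffice.*
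2. *The signal is a square image, and is compared with its best approximation on $g$ connected clusters with $s$ pixels in total. Here $O(K/\varepsilon)$ measurements suffice, with $K=s+g\log N$.*

**Proof.** Use the addresses of Section 3.2, stored with the matrix, and put zeros at all other nodes. Apply Theorem 6.9 and discard the estimates at those other nodes. □

### 6.2. Computational complexity analysis

#### 6.2.1. Number of measurements

Since $\log Z=O(d)$ and $J=O(\log Z)$, group (M2) has

$$O\Big(\sum_{j<J}k_j\log Z\Big)=O(Z+\log^2Z)=O(Z)$$

rows. Groups (M1) and (M3) have $O(k_0\log Z)=O(Z)$ rows. A channel has at most $R+B$ rows, and $B\le\lceil Z/d\rceil$, so (M4) has $O(Z)$ rows. Finally, $B'\log Z=O(K)$, so (M5) has $O(B'k/\varepsilon)=O(K/\varepsilon)$ rows.

#### 6.2.2. Running time

We suppress factors polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$. These cover the numbers of passes, rounds, channels and slots, as well as $m$ and $s$.

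1. Listing the tags takes $Z2^d$ operations.
2. Each pass has $O(Z)$ linked anchors. Each needs one linear program of size $O(\log Z)$ and adds at most $L$ edges to the skeleton.
3. The lower layer uses at most $2^{2n}=\mathrm{poly}(L)$ states per edge, and $2^d$ comparisons with codewords per edge.
4. In the upper layer, each item takes part in decoding at most $nL$ symbols, each with $2^d$ candidate values.
5. The auxiliary trees have $Z4^d$ nodes in total. On a tree with $t$ nodes, the projection $\Pi$ takes $O(tk^2)$ operations by dynamic programming, and a matrix product takes $O(tk/\varepsilon)$. Here $k=O(4^d\log Z)$.

The total is $Z2^{6d}=O(Z^{1+\gamma})$ times the suppressed factors. This completes the proof of Theorem 6.9. Table 1 compares the result with earlier work.

**Table 1.** Non-adaptive methods with an $\ell_2/\ell_2$ guarantee, at fixed accuracy and precision.

| Method | Measurements | Decoding time |
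|---|---|---|
| Unstructured sparse recovery [4,5] | $O(K\log(N/K))$ | $K\operatorname{polylog}N$ |
| Model-based recovery [2,11,12] | $O(K)$ | at least $N$ |
| ATP, for any fixed $\gamma>0$ | $O(K)$ | $K^{1+\gamma}\operatorname{polylog}N$ |

## 7. Discussion

The main difficulty is that the length of an unexplored path is not known in advance. A path of $\ell$ nodes matters when the energy below it is of order $\ell\mu$, which is only just enough to convey its $\ell$ address bits. This energy may sit in one coefficient or be spread over many, each with an unknown path of its own. A separate sketch for each dyadic value of $\ell$ would multiply the number of measurements by up to $\log\log N$.

The code (3) avoids this loss. Because the variables $\Gamma_{i,p}$ are geometric, delaying an edge by one time unit roughly doubles its relative claim on the slots of every item below it. The decoder can thus allocate the energy after it has seen the shape of the signal. Decoding one unknown symbol at a time is familiar from LT codes [22], and the advancing front resembles spatial coupling [23]. We are not aware of an earlier use of decoder-chosen delays to realize a flow on a tree.

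The result has several limitations. The matrix is designed, the guarantee holds per signal, and noise in the measurements is not treated. The estimate may have more than $K$ non-zero entries. The constants are large and have not been optimized, and no practical speed-up is claimed. Whether the factor $K^\gamma$ can be removed while keeping $O(K)$ measurements is left open.

## 8. Concluding remarks

The sparse-tree prior can reduce the number of measurements and the decoding time together. With $O(K/\varepsilon)$ non-adaptive measurements, ATP approximates any fixed signal, with high probability and to the chosen precision, almost as well as its best $K$-node subtree. Its running time grows as $K^{1+\gamma}$ in the sparsity and only polylogarithmically in the signal length.
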